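# Sharp regret of collaborative personalized linear bandits under unknown heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a collaborative personalized linear bandit, $m$ agents play for $n$ rounds on the unit ball of $\mathbb R^d$, with parameters drawn from a population $\mathcal N(\mu,C)$ of unknown mean. Huang, Zhou, Yang and Diggavi determined the minimax regret up to logarithmic factors when $C=\sigma^2I$, $\sigma$ is known and $n\ge md^2$. They asked whether unknown heterogeneity makes the problem harder. We show that, over means of norm at most one, the minimax regret is within universal constants of

$$\min\{mn,\ d\sqrt{mn}+m\}+m\sum_{j=1}^d\min\Big\{\frac{n\lambda_j(C)}{\sqrt{\operatorname{tr}C}},\ \sqrt n\Big\}$$

for all $m$ and $n$. This holds for $C=\sigma^2I$ with $\sigma\le1$, and for every $C$ with $2\|C\|\le\operatorname{tr}C\le1$. Our algorithm needs neither the eigenvalues nor the horizon, so an unknown $\sigma$ costs only a constant factor. Unknown eigenvectors lead to a phase transition. At long horizons they cost only a constant factor when $m\gtrsim d^2$, and an unbounded factor when $1\ll m\ll d^2/\log d$.

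## 1 Introduction

In a stochastic linear bandit, a learner repeatedly chooses a vector and observes a noisy value of an unknown linear function at that vector [12]. When many learners face related functions, they can share the cost of exploration. How much they should share depends on how their functions differ.

Huang, Zhou, Yang and Diggavi [10] study this trade-off for parameters drawn from $\mathcal N(\mu,\sigma^2I)$. They show that the joint regret moves from $d\sqrt{mn}$ to $dm\sqrt n$ as $n$ grows from $d/(m\sigma^2)$ to $d/\sigma^2$. Their algorithm, CP-PE, switches from pooled to individual learning at a threshold computed from $\sigma$. In applications the covariance is rarely known, and agents may agree in some directions while differing in others. **What is the optimal regret for a general covariance, and can it be attained without knowing that covariance?**

### Our Contributions

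- **Regret characterization.** We determine the minimax regret up to universal constants in terms of the spectrum of $C$. For $C=\sigma^2I$, this removes the logarithmic factors and the condition $n\ge md^2$ from the characterization in [10].
- **Adaptive algorithm.** One algorithm attains this regret without knowing $n$, $|\mu|$ or any eigenvalue. In the isotropic case it needs no information about the population. This answers the open question of [10].
- **The cost of unknown eigenvectors.** We locate, within a factor $\log d$, the number of agents above which a completely unknown covariance is as easy as a known one at long horizons.

### 1.1 Related Work

For one agent on the ball, the $d\sqrt n$ rate and the use of curvature go back to Rusmevichientong and Tsitsiklis [15]. Zhang, Hadiji and Combes [18] obtain matching bounds without logarithms, adapting to the norm of the parameter. For a centered Gaussian prior, Zhu, Duchi and Van Roy [19] prove a spectral lower bound on the burn-in cost and a $d\sqrt n$ lower bound at long horizons. Our Theorem 3(a) holds for every mean and covers the intermediate horizons at which only some directions are worth learning.

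With several agents, Do, Nguyen-Tang and Arora [4] measure heterogeneity by the largest distance between parameters. Ghosh, Sankararaman and Ramchandran [5] learn a common component first and then personalize. Hierarchical Thompson sampling [1, 9] uses a known task covariance and a prior on the mean. The covariance is estimated across sequential tasks in [2, 14], and coordinatewise sharing under sparse heterogeneity is studied in [11]. None of these works determines the minimax regret considered here. For parameters in a common $k$-dimensional subspace, a $d\sqrt{kmn}$ cost of learning the subspace is known [16, 17]. Our Theorem 2(b) carries that phenomenon over to Gaussian populations.

We use several known ideas. The first lower bound is a weighted van Trees argument [6], a method applied to linear bandits by Güçlü and Bose [7]. The second uses a hypercube with one anchor coordinate, as in [10, 18]. Exploration by small perturbations of the greedy action appears in [7], and the normalized pairs we use appear in Lumbreras and Tomamichel [13]. The main new algorithmic step is a test that finds the coordinates worth personalizing, at a cost of the same order as learning the mean.

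## 2 Problem Formulation

There are $m$ agents with independent parameters $\theta_i\sim\mathcal N(\mu,C)$ in $\mathbb R^d$, where $d\ge2$. In round $t\in[n]$, agent $i$ chooses $x_{it}$ with $|x_{it}|\le1$ and observes

$$y_{it}=\langle x_{it},\theta_i\rangle+\eta_{it}.$$

The noises $\eta_{it}$ are independent standard normal variables. A policy may use a random seed and the earlier observations of all agents.

**Definition 1 (Joint Bayesian regret).** With $\Delta(x,\theta)=|\theta|-\langle x,\theta\rangle$, let
$$R_{m,n}(\mu,C)=\mathbb E\sum_{i=1}^m\sum_{t=1}^n\Delta(x_{it},\theta_i).$$

**Definition 2 (Minimax regret).** Let $\overline R_{m,n}(B,C)=\inf_\pi\sup_{|\mu|\le B}R_{m,n}(\mu,C)$, where the policy $\pi$ may depend on $B$, $C$ and $n$.

The quantity studied in [10] is $\overline R_{m,n}(1,\sigma^2I)$. We call $C$ *admissible* if $\|C\|\le1$ and $\operatorname{tr}C\ge2\|C\|$. Every $\sigma^2I$ with $0\le\sigma\le1$ is admissible.

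**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. The eigenvalues of $C$ are $\lambda_1\ge\dots\ge\lambda_d$. Put $r=(|\mu|^2+\operatorname{tr}C)^{1/2}$. The regret vanishes when $r=0$, so we assume $r>0$. Define

$$M(b)=\min\{mnb,\ d\sqrt{mn}+mb\},\qquad \Psi(b)=\sum_{j=1}^d\min\{n\lambda_j/b,\ \sqrt n\},$$

with $\Psi\equiv0$ if $C=0$, and let $\Phi(\mu,C)=M(r)+m\Psi(r)$.

## 3 Main Results & Technical Overview

### 3.1 Algorithm Overview: Pool, Test, Personalize

Over $T$ rounds, using the pooled estimate in a direction of variance $\lambda$ costs an agent about $T\lambda/r$. Learning that direction alone costs about $\sqrt T$. The direction should therefore be personalized when $\lambda\gtrsim r/\sqrt T$.

Our algorithm, Pool–Test–Personalize (PTP), makes this decision from data. In each phase, about $\sqrt m$ agents measure a given coordinate accurately enough to see whether they disagree. Doing this for all coordinates costs $d\sqrt{mT}$, the same as learning the mean.

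### 3.2 Main Results: Sharp and Adaptive Regret Bounds

**Theorem 1 (The minimax regret).** *Let $0<B\le\sqrt d$ and let $C$ be admissible. Suppose that $\operatorname{tr}C\le B^2$ or that $C=\sigma^2I$. Then, for all $m,n\ge1$,*

$$\overline R_{m,n}(B,C)\asymp M(B)+m\Psi\big(\sqrt{\operatorname{tr}C}\big).$$

*PTP attains the upper bound given only $m$, $d$ and an eigenbasis of $C$, listed in any order. In particular,*

$$\overline R_{m,n}(1,\sigma^2I)\asymp\min\{mn,\ d\sqrt{mn}+m\}+m\min\{n\sigma\sqrt d,\ d\sqrt n\},$$

*and a single policy attains this rate for all $n$ and all $\sigma\in[0,1]$.*

In the range $n\ge md^2$ treated in [10], the comparison is as follows, where $\gamma\in[0,1/2]$.

| | $n\le \frac d{m\sigma^2}$ | $n=\frac d{m^{2\gamma}\sigma^2}$ | $n\ge\frac d{\sigma^2}$ |
|---|---|---|---|
| Lower bound | $\Omega(d\sqrt{mn})$ | $\Omega(dm^{1-\gamma}\sqrt n)$ | $\Omega(dm\sqrt n)$ |
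| CP-PE [10], $\sigma$ known | $\tilde O(d\sqrt{mn})$ | $\tilde O(dm^{1-\gamma}\sqrt n)$ | $\tilde O(dm\sqrt n)$ |
| PTP, $\sigma$ unknown | $O(d\sqrt{mn})$ | $O(dm^{1-\gamma}\sqrt n)$ | $O(dm\sqrt n)$ |

**Regret characterization.** The term $M$ is the shared cost of learning the mean. The term $\Psi$ is a cost that each agent pays even when the population is known. For anisotropic populations it produces new exponents. For example, if $\lambda_j\propto\lceil j/2\rceil^{-\alpha}$ with fixed $\alpha>1$ and unit trace, then $\Psi(1)$ has order $\sqrt n\min\{d,n^{1/(2\alpha)}\}$.

Given an eigenbasis, PTP in fact has regret $O(\Phi(\mu,C))$ on each instance (Theorem 4). The next theorem says when this remains possible without the eigenbasis.

**Theorem 2 (Completely unknown covariance).** *Let $n\ge d^2$.*

*(a) If $m\ge64d^2$, there is a policy depending only on $m$ and $d$ such that $R_{m,n}(\mu,C)\lesssim\Phi(\mu,C)$ whenever $C$ is admissible, $|\mu|\le\sqrt d$ and $nr^2\ge d^3$. If also $m\ge d^6$, the condition $nr^2\ge d^3$ can be dropped.*

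*(b) Let $d\ge4$, $m\le d^2$ and $k=\lfloor\min\{m,d/\sqrt m\}\rfloor$. For every policy there is an instance with admissible $C$ and $1\le r\le2$ on which*
$$R_{m,n}(\mu,C)\gtrsim\frac{k}{\sqrt{k+\log m}}\,\Phi(\mu,C).$$

The factor in (b) diverges whenever $m\to\infty$ and $m=o(d^2/\log d)$. For $m\le d^{2/3}$ it has order $\sqrt m$, which is the entire gain from collaboration.

**Remark 1 (Optimality at each scale of the mean).** By Theorems 3 and 4, PTP is simultaneously minimax optimal on every shell $b/2\le|\mu|\le b$ with $\sqrt{\operatorname{tr}C}\le b\le\sqrt d$. The rate there is $M(b)+m\Psi(b)$.

**Remark 2 (Assumptions).** Some condition like $\operatorname{tr}C\ge2\|C\|$ is needed for $\Psi$ to be a lower bound on each instance. If $C$ has rank one and $\mu=0$ is known, an agent only has to learn a sign. Our upper bounds concern the expected regret in Definition 2, whereas the guarantee for CP-PE is stated with high probability.

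## 4 Information-Theoretic Lower Bound

**Theorem 3.** *Let $C$ be admissible and consider any policy.*

*(a) For every $\mu$, we have $R_{m,n}(\mu,C)\gtrsim m\Psi(r)$, even if the policy knows $\mu$ and $C$.*

*(b) For every $b>0$ with $b^2\ge\operatorname{tr}C$, we have $\sup_{b/2\le|\mu|\le b}R_{m,n}(\mu,C)\gtrsim M(b)$.*

The obstacle in (a) is that playing the optimal action gives information at no cost. We split off a small Gaussian perturbation of $\theta_i$ and integrate by parts only along directions nearly orthogonal to $\theta_i$. Information in those directions must be paid for with regret.

In (b), heterogeneity itself can provide free exploration of the mean. We therefore hide the mean in the lower half of the spectrum. If even those eigenvalues are large, part (a) already gives the result.

## 5 Proofs of the Lower Bounds

For $|x|\le1$ and $\theta\ne0$, expanding the square gives

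$$\Delta(x,\theta)\ge\tfrac12|\theta|\,\big|x-\theta/|\theta|\big|^2,\quad\text{with equality if }|x|=1.\tag{1}$$

We also use that a centered Gaussian vector $X$ satisfies $\|X\|_p\lesssim\|X\|_2$ for each fixed $p$.

**Lemma 1.** *If $\theta\sim\mathcal N(\mu,C)$ and $\operatorname{tr}C\ge2\|C\|$, then $\|1/|\theta|\|_{3/2}\le3/r$.*

*Proof.* The case $C=0$ is clear. Otherwise put $c=\operatorname{tr}C$. Since $2\lambda_j\le c$, we have $(1+tc)^{2\lambda_j/c}\le1+2t\lambda_j\le1+tc$ for $t\ge0$. In an eigenbasis,

$$\mathbb Ee^{-t|\theta|^2}=\prod_j\frac{e^{-t\mu_j^2/(1+2t\lambda_j)}}{\sqrt{1+2t\lambda_j}}\le\frac{e^{-t|\mu|^2/(1+tc)}}{1+tc}\le\frac1{1+tr^2}.$$

Hence $\mathbb E|\theta|^{-3/2}=\Gamma(3/4)^{-1}\int_0^\infty t^{-1/4}\,\mathbb Ee^{-t|\theta|^2}dt\le\Gamma(1/4)\,r^{-3/2}$. ∎

### 5.1 Proof of Theorem 3(a)

Assume $C\neq0$. Fix an agent and drop its index. The parameters and noises of the other agents are independent of its own, so we absorb them into the random seed. Let $R$ be this agent's expected regret. We show that $R\gtrsim\Psi(r)$.

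In an eigenbasis, put

$$A=c_0\operatorname{diag}\big(\min\{\lambda_j,r/\sqrt n\}\big),\qquad v=\operatorname{tr}A,\qquad\alpha=\|A\|,$$

where $c_0\in(0,1]$ is a small constant. Then $\alpha\le r/\sqrt n$ and $v\le c_0r^2$. Also $\alpha\le v/2$, because $\sum_{j\ge2}\lambda_j\ge\lambda_1$ and truncation is subadditive.

Write $\theta=\theta^0+\xi$ with $\xi=A^{1/2}z$, where $\theta^0\sim\mathcal N(\mu,C-A)$ and $z\sim\mathcal N(0,I)$ are independent. Let $\Pi$ be the orthogonal projector onto $(A^{1/2}\theta^0)^\perp$, and set $F=A^{1/2}\Pi A^{1/2}$. Then

$$0\preceq F\preceq A,\qquad\operatorname{tr}F\ge v-\alpha\ge v/2,\qquad F\theta=F\xi.$$

Choose a round $t$ with $\mathbb E\Delta(x_t,\theta)\le R/n$. Put $U=\theta-|\theta|x_t$ and $S=\sum_{s\le n}\eta_sx_s$.

Condition on $\theta^0$ and the seed, so that the actions are functions of the rewards. The joint density of $z$ and the rewards is a Gaussian function of $z$, with logarithmic gradient $-z+A^{1/2}S$. For fixed rewards, the field $z\mapsto\Pi A^{1/2}U$ is Lipschitz, with divergence $\operatorname{tr}F-\langle x_t,F\theta\rangle/|\theta|$. Integration by parts gives

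$$\mathbb E\Big[\operatorname{tr}F-\frac{\langle x_t,F\xi\rangle}{|\theta|}\Big]=\mathbb E\big\langle U,\ A^{1/2}\Pi z-FS\big\rangle.\tag{2}$$

By Hölder's inequality and Lemma 1,
$$\mathbb E\big[|\xi|/|\theta|\big]\lesssim\sqrt v/r\le\sqrt{c_0},\qquad \mathbb E\big[|\xi|^2/|\theta|\big]\lesssim v/r.$$
So the left side of (2) is at least $v/4$ if $c_0$ is small enough.

For the right side, (1) gives $\mathbb E[|U|^2/|\theta|]\le2R/n$. Given $\theta^0$, the vector $A^{1/2}\Pi z$ is centered Gaussian with covariance $F$, so $\mathbb E[|\theta||A^{1/2}\Pi z|^2]\lesssim rv$. Given $(\theta^0,z)$, the terms of $S$ are martingale differences. Therefore

$$\begin{aligned}\mathbb E\big[|\theta||FS|^2\big]&=\sum_s\mathbb E\big[|\theta||Fx_s|^2\big]\le2\alpha^2\sum_s\mathbb E\Big[|\theta|\big|x_s-\theta/|\theta|\big|^2+\frac{|\xi|^2}{|\theta|}\Big]\\&\lesssim r^2R/n+rv.\end{aligned}$$

Set $y=rR/n$. Cauchy–Schwarz in (2) now gives $v^2\lesssim y(v+y)$, so $y\gtrsim v$. Thus $R\gtrsim nv/r=c_0\Psi(r)$. Summing over agents proves the claim. ∎

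### 5.2 A hypercube lemma

For $J\subseteq[d]$, write $x_J$ for the restriction of $x$ to $J$. We view $\mathbb R^J$ as a subspace of $\mathbb R^d$.

**Lemma 2.** *Fix $a,b>0$, a set $J\subseteq[d-1]$, vectors $\zeta_i\in\mathbb R^d$, and an $m\times k$ matrix $G$ with rows $g_i$. Let $Z$ be uniform on $\{\pm1\}^{J\times k}$ and let*
$$\theta_i=\tfrac b2e_d+\zeta_i+\sqrt a\,Zg_i.$$
*If $a\sqrt n\,\|G\|\max_i|g_i|\le b/12$, then every policy has expected joint regret at least*
$$n\sum_{i=1}^m\Big[\mathbb E\frac{|\theta_{i,J}|^2}{2|\theta_i|}-\frac2b\Big(|\zeta_{i,J}|+\frac{|\zeta_{i,d}|}2\Big)^2\Big].$$

*Proof.* Drop the index $i$, let $\theta'=\theta-\theta_J$, and put $Y=|\zeta_J|+|\zeta_d|/2$. Using $|\theta'|\ge b/2-|\zeta_d|$,

$$\begin{aligned}\Delta(x,\theta)&\ge|\theta|-|\theta'|\sqrt{1-|x_J|^2}-\langle x_J,\theta_J\rangle\\&\ge\frac{|\theta_J|^2}{2|\theta|}+\frac b4|x_J|^2-Y|x_J|-\sqrt a\langle x_J,Zg\rangle\\&\ge\frac{|\theta_J|^2}{2|\theta|}-\frac{2Y^2}b+\frac b8|x_J|^2-\sqrt a\langle x_J,Zg\rangle.\end{aligned}$$

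Let $Q=\mathbb E\sum_{i,t}|x_{it,J}|^2$ and $X_{jl}=\sum_{i,t}x_{it,j}\,g_{il}$. It suffices to show that $\sqrt a\,\mathbb E\sum_{j,l}Z_{jl}X_{jl}\le bQ/8$.

Fix $(j,l)$ and condition on the other entries of $Z$. Let $p_\pm$ be the densities of the full history under $Z_{jl}=\pm1$. The posterior mean of $Z_{jl}$ is $\hat Z_{jl}=(p_+-p_-)/(p_++p_-)$. Its conditional second moment is

$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{\mathrm{KL}(p_+\|p_-)+\mathrm{KL}(p_-\|p_+)}2.$$

The chain rule for relative entropy thus gives $\mathbb E\hat Z_{jl}^2\le2a\,\mathbb E\sum_{i,t}x_{it,j}^2g_{il}^2$. Consequently,

$$\mathbb E\sum_{j,l}\hat Z_{jl}^2\le2aQ\max_i|g_i|^2,\qquad\text{while}\qquad\mathbb E\sum_{j,l}X_{jl}^2\le n\|G\|^2Q.$$

Since $\mathbb E[Z_{jl}X_{jl}]=\mathbb E[\hat Z_{jl}X_{jl}]$, Cauchy–Schwarz bounds the required sum by $a\sqrt{2n}\,\|G\|\max_i|g_i|\,Q\le bQ/8$. ∎

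### 5.3 Proof of Theorem 3(b)

Work in an eigenbasis. The first actions do not depend on $\mu$, and $\mathbb E|\theta_i|\ge|\mu|$. Averaging over $\mu=\pm be_1$ therefore gives regret at least $mb$. Put

$$a=\min\Big\{\frac{b^2}{2d},\frac b{12\sqrt{mn}}\Big\},\qquad h=\lfloor d/2\rfloor.$$

It remains to prove a lower bound of order $mnda/b\asymp\min\{mnb,d\sqrt{mn}\}$.

If $\lambda_h>a/20$, take any $\mu$ with $|\mu|=b$, so that $r\le\sqrt2\,b$. Since $na/b\le\sqrt n$, the first $h$ terms of $\Psi(r)$ in part (a) give the claim.

Otherwise, apply Lemma 2 with $J=\{h,\dots,d-1\}$, $k=1$ and $g_i=1$, and average over independent $\zeta_i\sim\mathcal N(0,C)$. The population mean $\mu=\frac b2e_d+\sqrt aZ$ satisfies $b/2\le|\mu|\le b$. By Cauchy–Schwarz and Jensen,

$$\mathbb E\frac{|\theta_{i,J}|^2}{2|\theta_i|}\ge\frac{(\mathbb E|\theta_{i,J}|)^2}{2\,\mathbb E|\theta_i|}\ge\frac{a|J|}{2\sqrt2\,b}.$$

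The subtracted term has mean at most $\frac2b\cdot\frac a{20}(\sqrt{|J|}+\frac12)^2\le\frac{9a|J|}{40b}$. Hence the regret, averaged over $Z$, is at least $mna|J|/(8b)$. Since $|J|\ge d/2$, the claim follows. ∎

### 5.4 Proof of Theorem 2(b)

Take $b=1$ and $J=\{3,\dots,d-1\}$. Draw $g_i\sim\mathcal N(0,I_k)$ and $\zeta_i\sim\mathcal N(0,P)$ independently, where $P$ projects onto the first two coordinates. Define $\theta_i$ as in Lemma 2, with

$$a=c/\sqrt{mn(k+\log m)}$$

for a small constant $c\in(0,1]$. Since $k\le m$ and $n\ge d^2$, we have $v:=a|J|k\le1$.

Given $Z$, the population is Gaussian with $\mu=e_d/2$ and $C=P+aZZ^\top$. This covariance has norm $1$, trace $2+v$ and rank at most $k+2$. So it is admissible and $1\le r\le2$. Moreover,
$$\Phi(\mu,C)\lesssim d\sqrt{mn}+mk\sqrt n\lesssim d\sqrt{mn}.$$

Standard Gaussian estimates give $\mathbb E\|G\|^2\lesssim m$ and $\mathbb E\max_i|g_i|^2\lesssim k+\log m$. By Markov's inequality, for small $c$ the hypothesis of Lemma 2 holds on an event $E$ of probability at least $1-10^{-4}$. The subtracted term in the lemma is zero.

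Let $Y_i=|\theta_{i,J}|^2/(2|\theta_i|)$. We have $\mathbb E|\theta_{i,J}|^2=v$ and $\mathbb E|\theta_{i,J}|^4\le3v^2$, so $(\mathbb E|\theta_{i,J}|)^2\ge v/3$ by Hölder's inequality. As $\mathbb E|\theta_i|\le2$, Cauchy–Schwarz gives $\mathbb EY_i\ge v/12$. Also $Y_i\le|\theta_{i,J}|^2$, so $\mathbb E[Y_i\mathbf 1_{E^c}]\le v\sqrt{3\,\mathbb P(E^c)}\le v/24$.

Regret is nonnegative off $E$. Its average over $Z$ is therefore at least
$$mnv/24\gtrsim dk\sqrt{mn/(k+\log m)},$$
and some value of $Z$ gives the required instance. ∎

## 6 Algorithm: Pool–Test–Personalize

The algorithm works in an orthonormal basis $e_1,\dots,e_d$. Agent $i$ keeps an estimate $w_i$, initially zero, and a greedy action $u_i=w_i/|w_i|$. If $w_i=0$, then $u_i$ is a fixed unit vector. An agent with no other instruction plays $u_i$.

**Probes.** To probe coordinate $j$ with amplitude $a\in(0,1]$, the agent plays the two actions $(u_i\pm ae_j)/|u_i\pm ae_j|$, using $u_i$ if a denominator vanishes. From the rewards $y^\pm$ it forms

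$$\frac{|u_i+ae_j|\,y^+-|u_i-ae_j|\,y^-}{2a}.$$

This equals $\theta_{ij}$ plus fresh Gaussian noise of variance $(1+a^2)/(2a^2)\le a^{-2}$. The variance does not depend on $i$ or $j$.

**Phases.** For $T=1,2,4,\dots$, phase $T$ consists of three stages of $2T$ rounds each. Let $s=\lfloor\sqrt m\rfloor$ and $q=\lceil d/s\rceil$. At the start of the phase, set

$$\varepsilon=\frac d{\sqrt{mT}},\qquad\rho=\varepsilon+\frac1m\sum_i|w_i|,\qquad\tau=\frac\rho{\sqrt T}+\frac qT.$$

For $1\le k\le T$, an agent can *measure at level $k$* a set of at most $k$ coordinates. It probes each of them $\lfloor T/k\rfloor$ times with $a^2=\min\{1,k/(\rho\sqrt T)\}$ and averages the results. Each measurement has noise variance at most

$$2\max\{\rho/\sqrt T,\ k/T\}.\tag{3}$$

> **Algorithm 1: phase $T$ of PTP, for $m\ge196$.** If $\varepsilon>\sqrt d$, that is, if $mT<d$, the phase is idle. Otherwise:
>
> 1. **Pool.** Probe every coordinate $\lfloor mT/d\rfloor$ times with $a^2=\varepsilon/\rho$, following any fixed schedule with at most $T$ probes per agent. Let $\hat\mu_j$ be the average for coordinate $j$.
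> 2. **Test.** If $T<q$, set $k=0$ and $S=\emptyset$. Otherwise split $[d]$ into $\lceil d/q\rceil\le s$ blocks of size at most $q$. Assign to the blocks disjoint, uniformly random teams of $s$ agents. Every team member measures its block at level $q$. Let $\hat V_j$ be the unbiased sample variance of the $s$ measurements of coordinate $j$. Let $k$ be the largest integer in $[0,\min\{d,T\}]$ such that at least $k$ coordinates satisfy $\hat V_j\ge18(\tau+k/T)$. Let $S$ index the $k$ largest values of $\hat V_j$.
> 3. **Personalize.** If $k\ge1$, every agent measures $S$ at level $k$.
>
> At the end of the phase, agent $i$ replaces $w_i$ by the vector $w_i'$ that equals its Stage 3 measurements on $S$ and equals $\hat\mu$ off $S$.

If $m<196$, PTP runs in *solo mode*. This mode uses $\varepsilon=d/\sqrt T$ and is again idle when $\varepsilon>\sqrt d$. It makes no probes in the first two stages and takes $S=[d]$ and $k=d$.

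**Theorem 4.** *Let $C$ be admissible, $|\mu|\le\sqrt d$ and $v_j=e_j^\top Ce_j$. For all $m,n\ge1$, PTP satisfies*
$$R_{m,n}(\mu,C)\lesssim M(r)+m\sum_{j=1}^d\min\{nv_j/r,\ \sqrt n\}.$$
*In an eigenbasis, the right side equals $\Phi(\mu,C)$.*

*Proof of Theorem 1.* Suppose $\operatorname{tr}C\le B^2$. Then $\sqrt{\operatorname{tr}C}\le r\le\sqrt2B$ for all $|\mu|\le B$, so Theorem 4 gives the upper bound. Theorem 3(a) at $\mu=0$ and Theorem 3(b) at $b=B$ give the lower bound.

In the remaining case, $C=\sigma^2I$ and $B<\sigma\sqrt d$. Then $r\le\sigma\sqrt{2d}$, and both $M(B)$ and $M(r)$ are at most a constant times
$$m\min\{n\sigma\sqrt d,\ d\sqrt n\}=m\Psi(\sqrt{\operatorname{tr}C}).$$
Theorems 3(a) and 4 complete the proof. ∎

## 7 Regret Analysis for PTP

### 7.1 Proof of Theorem 4

Besides $v_j\le1$ and $r\le\sqrt{2d}$, we use three properties of the population:

- **(P1)** $\|\theta_{ij}-\mu_j\|_{24}\lesssim\sqrt{v_j}$.
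- **(P2)** If $v_j>0$, then $\theta_{ij}$ has a density bounded by $O(v_j^{-1/2})$.
- **(P3)** $\|1/|\theta_i|\|_{3/2}\lesssim1/r$.

They hold in every orthonormal basis, the last by Lemma 1. By Minkowski's inequality, (P1) implies $\|\theta_i\|_{12}\lesssim r$. For use in Section 7.2, we allow the basis to change deterministically between phases.

Assume $m\ge196$ until the last paragraph of this proof, and fix a phase that is not idle. Put $\omega=\tau+k/T$. Let $V_j$ be the sample variance of the true values $\theta_{ij}$ in the team that tests $j$. By (3), the sample variance of that team's measurement noise is at most $2\tau\chi_j$, where $\chi_j\sim\chi^2_{s-1}/(s-1)$ is independent of $\tau$. When $T<q$, we define $V_j$ and $\chi_j$ using fictitious teams and noises.

**Lemma 3 (The test).** *Let $Y=2\tau\sum_j(\chi_j-4)_+$. Then*

$$k\omega\le\sum_j\min\{V_j,\omega\}+Y,\tag{4}$$

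*and, whenever $v_j>0$,*

$$v_j\mathbf 1\{j\notin S\}\le(1+v_j/V_j)(72\omega+4\tau\chi_j).\tag{5}$$

*Moreover, $\|Y\|_6\lesssim\varepsilon\|\rho\|_{12}$ and $\|V_j\|_6\lesssim v_j$, and $\|v_j/V_j\|_6\lesssim1$ when $v_j>0$.*

*Proof.* If $T<q$, then $k=0$ and $\omega>1\ge v_j$, so (4) and (5) are immediate. Otherwise, since the sample standard deviation is a seminorm,

$$\hat V_j\le2V_j+4\tau\chi_j,\qquad V_j\le2\hat V_j+4\tau\chi_j.$$

For $j\in S$ we have $18\omega\le\hat V_j$. As $\tau\le\omega$, this gives $\omega\le\min\{V_j,\omega\}+2\tau(\chi_j-4)_+$. Summing over $S$ proves (4).

Now let $j\notin S$, so that $k<d$. If $k=T$, then $\omega\ge1\ge v_j$. If $k<T$, maximality of $k$ gives $\hat V_j<18(\omega+1/T)\le36\omega$, and hence $V_j\le72\omega+4\tau\chi_j$. In both cases (5) holds.

The Chernoff bound gives $\mathbb P(\chi_j>x)\le e^{-(s-1)x/8}$ for $x\ge4$. So $\|(\chi_j-4)_+\|_6$ decays exponentially in $s$ and is $O(1/m)$. Since $q\le1+2d/\sqrt m$ and $\varepsilon\le\rho$,

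$$\tau\le3\rho/\sqrt T+1/T.\tag{6}$$

Thus $d\tau/m\le4\varepsilon\rho$, and independence gives the bound on $Y$. The bound on $V_j$ follows from (P1).

For the last bound, form $\lfloor s/14\rfloor\ge s/28$ disjoint batches of 14 team members. Let $W_b$ be the sum of squared deviations from the mean within batch $b$. Then $(s-1)V_j\ge\sum_bW_b$. By convexity, $1/V_j$ is at most $28$ times the average of the $1/W_b$. If $W_b\le xv_j$, then thirteen values lie within $\sqrt{2xv_j}$ of the remaining one. By (P2) this has probability $O(x^{13/2})$. Since $13/2>6$, we get $\|v_j/W_b\|_6\lesssim1$. ∎

**Lemma 4 (Estimation error).** *In every phase, $\|\rho\|_{12}\lesssim r+\varepsilon$. In every phase that is not idle,*

$$\|k\omega\|_3+\|w_i'-\theta_i\|_6^2\lesssim D_T:=\varepsilon(r+\varepsilon)+\sum_j\min\Big\{v_j,\frac{r+\varepsilon}{\sqrt T}\Big\}.$$

*Proof.* Write $\hat\mu=\bar\theta+\xi_0$, where $\bar\theta_j$ is a fixed convex combination of $\theta_{1j},\dots,\theta_{mj}$. Given the past, $\xi_0$ is centered Gaussian with total variance at most $d\cdot\frac{2d}{mT}\cdot\frac\rho\varepsilon=2\varepsilon\rho$. By (3), the Stage 3 noise $\xi_i$ is conditionally centered Gaussian with total variance at most $2k\omega$. We have

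$$|w_i'-\theta_i|^2\le|\xi_i|^2+2|\xi_0|^2+2\sum_j(\theta_{ij}-\bar\theta_j)^2\mathbf 1\{j\notin S\}.\tag{7}$$

*A crude bound.* Lemma 3 gives $\|k\omega\|_6\lesssim r^2+\varepsilon\|\rho\|_{12}$. Dropping the indicators in (7) and using (P1) gives the same bound for $\|w_i'-\theta_i\|_{12}^2$. The values $\rho'$ and $\varepsilon'=\varepsilon/\sqrt2$ in the next phase therefore satisfy

$$\|\rho'\|_{12}\le\varepsilon'+c\big(r+\sqrt{\varepsilon\|\rho\|_{12}}\big)$$

for a universal $c$. Until the first update, $\rho=\varepsilon$. Induction gives $\|\rho\|_{12}\le K(r+\varepsilon)$ for any constant $K$ with $K\ge1+c+c\sqrt{2K}$.

*The refined bound.* We now know that $\|k\omega\|_6\lesssim(r+\varepsilon)^2$. Since $k/T\le\sqrt{k\omega/T}$, (6) and the independence of $\tau$ and $\chi_j$ give

$$\|\omega\|_{12}+\|\tau\chi_j\|_{12}\lesssim\omega_0:=(r+\varepsilon)/\sqrt T+1/T.$$

By (4), $\|k\omega\|_3\lesssim\sum_j\min\{v_j,\omega_0\}+\varepsilon(r+\varepsilon)$.

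Next consider the $j$-th summand in (7). It vanishes if $v_j=0$, and its $L^3$ norm is always $O(v_j)$. By (5) and Hölder's inequality, that norm is also at most

$$\Big\|\frac{(\theta_{ij}-\bar\theta_j)^2}{v_j}\Big\|_{12}\,\Big\|1+\frac{v_j}{V_j}\Big\|_6\,\|72\omega+4\tau\chi_j\|_{12}\lesssim\omega_0.$$

Finally, $\min\{v_j,1/T\}\le\sqrt{v_j/T}\le r/\sqrt T$, so $\min\{v_j,\omega_0\}\le2\min\{v_j,(r+\varepsilon)/\sqrt T\}$. Taking $L^3$ norms in (7) finishes the proof. ∎

**Lemma 5 (Regret in a phase).** *If $T\ge2$ and phase $T/2$ is not idle, then each round of phase $T$ has expected joint regret $O\big(m(D_{T/2}+D_T)/r\big)$.*

*Proof.* Let $L_i=|w_i-\theta_i|^2/|\theta_i|$. Denote by $\bar L$, $\bar r$ and $H$ the averages over agents of $L_i$, $|\theta_i|$ and $1/|\theta_i|$, respectively.

For nonzero vectors, $\big|x/|x|-y/|y|\big|\le2|x-y|/|y|$. With (1), this gives $\Delta(u_i,\theta_i)\le2L_i$, which also holds when $w_i=0$. It further shows that a probing action lies within $2a$ of $u_i$. By (1) again, a probing action has regret at most $4L_i+4a^2|\theta_i|$.

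The average regret of the agents in a round is therefore at most $4\bar L+4\beta\bar r$, where $\beta\le1$ is as follows.

- In Stage 1, $\beta=\varepsilon/\rho$.
- In Stage 2, we average over the random teams. An agent belongs to a team with probability at most $2d/(q\sqrt m)$, so $\beta\le2\varepsilon/\rho$.
- In Stage 3, $\beta\le k/(\rho\sqrt T)$.

In all cases, $\beta\rho^2\le2\varepsilon\rho+k\omega$.

Since $L_i\ge|\theta_i|-2|w_i|$, we have $\bar r\le\bar L+2\rho\le\bar L+\bar r/2+2\rho^2/\bar r$. As $1/\bar r\le H$, it follows that $\bar r\le2\bar L+4\rho^2H$. The expected average regret is thus at most a constant times

$$\mathbb E\bar L+\mathbb E\big[H(\varepsilon\rho+k\omega)\big].$$

Apply Hölder's inequality with exponents $3/2$ and $3$ to both terms, and use (P3) and Lemma 4. ∎

**Summing over phases.** Every round has expected regret at most $2r$ per agent. Use this bound for phase $1$ and for all phases with $\varepsilon>r/2$. In any other phase, the previous value of $\varepsilon$ is at most $r/\sqrt2\le\sqrt d$, so Lemma 5 applies. Only phases with $T\le n$ begin within the horizon. Writing $v_{j,T}$ for the variances in the basis of phase $T$, we obtain

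$$\frac{R_{m,n}}m\lesssim r+d\sqrt{\frac nm}+\sum_{T\le n}\frac Tr\sum_j\min\Big\{v_{j,T},\frac r{\sqrt T}\Big\},\tag{8}$$

where $T$ ranges over powers of two. For a fixed basis, the last term is $O\big(\sum_j\min\{nv_j/r,\sqrt n\}\big)$. Together with $R_{m,n}\le2mnr$, this proves Theorem 4 for $m\ge196$.

**Solo mode.** Consider any number of agents in solo mode. Given the past, $w_i'-\theta_i$ is centered Gaussian with total variance at most $2\varepsilon\rho$. The induction in Lemma 4 again gives $\|\rho\|_{12}\lesssim r+\varepsilon$, and so $\|w_i'-\theta_i\|_6^2\lesssim\varepsilon(r+\varepsilon)$. All probes have $a^2=\varepsilon/\rho$, so the proof of Lemma 5 applies with $D_T=\varepsilon(r+\varepsilon)$. Summing as above gives regret $O(r+d\sqrt n)$ per agent. Together with $R_{m,n}\le2mnr$, this proves the theorem for $m<196$. ∎

### 7.2 Proof of Theorem 2(a)

Set aside $p=\lfloor\sqrt m\rfloor\ge8d$ agents as *pilots*. They run solo mode among themselves, with total regret $O(mr+d\sqrt{mn})$. The other $m-p\ge\max\{196,m/2\}$ agents run Algorithm 1. In each phase they use an eigenbasis of the sample covariance $\hat C$ of the pilots' current estimates, in decreasing order of eigenvalue.

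The pilots receive no information from the other agents. We may therefore condition on the pilots and apply (8). It remains to bound the expectation of the last term of (8) by $O(\Psi(r))$.

Phases with $T<2d$ contribute at most $4d\operatorname{tr}C/r$. This is at most $4\Psi(r)$, because $d\le\sqrt n$ and $\lambda_j\le r$.

Let $T\ge2d$. The pilots' estimates have the form $\mu+C^{1/2}g_i+\sqrt\nu\,g_i'$, where the $(g_i,g_i')$ are independent standard Gaussian vectors in $\mathbb R^{2d}$. The variance $\nu$ is common to all pilots. By (3) and the analysis of solo mode, $\|\nu\|_2\lesssim r/\sqrt T+d/T$. If $W$ is the sample covariance of the $(g_i,g_i')$, then

$$\lambda_{\min}(W)(C+\nu I)\preceq\hat C\preceq\lambda_{\max}(W)(C+\nu I).\tag{9}$$

The matrix $(p-1)W$ has the law of $GG^\top$ for a standard Gaussian $2d\times(p-1)$ matrix $G$. We use two known facts.

- With probability at least $1-2e^{-x^2/2}$, all singular values of $G$ lie within $\sqrt{2d}+x$ of $\sqrt{p-1}$ [3, Theorem II.13].
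- For $x\ge1$, $\mathbb P\big(\|G^\dagger\|\ge ex\sqrt{p-1}/(p-2d)\big)\le x^{-(p-2d)}$ [8, Proposition 10.4].

They show that $\|W-I\|$ has $L^4$ norm $O(\sqrt{d/p})$ and that $\|W^{-1}\|$ has $L^4$ norm $O(1)$. Hence the condition number $\kappa$ of $W$ satisfies $\|\kappa-1\|_2\lesssim\sqrt{d/p}$.

Put $\delta=d\sqrt{d/p}\le d$ and $t_0=r/\sqrt T+\delta/T$. Let $h$ be the number of eigenvalues of $C$ above $t_0$, and let $Q$ project onto the last $d-h$ eigenvectors of $\hat C$. By (9) and the min–max principle, every unit vector $x$ in the range of $Q$ satisfies $x^\top Cx+\nu\le\kappa(t_0+\nu)$. Thus

$$\mathbb E\|QCQ\|\le t_0\,\mathbb E\kappa+\|\kappa-1\|_2\|\nu\|_2\lesssim t_0.$$

Splitting $C$ into its top $h$ eigencomponents and the rest gives $\operatorname{tr}(QC)\le h\|QCQ\|+\sum_{j>h}\lambda_j$. Therefore

$$\mathbb E\sum_j\min\{v_{j,T},r/\sqrt T\}\le ht_0+\mathbb E\operatorname{tr}(QC)\lesssim\sum_j\min\{\lambda_j,t_0\}.$$

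For $T\ge\delta^2/r^2$ we have $t_0\le2r/\sqrt T$, so these phases contribute $O(\Psi(r))$ to (8). For smaller $T$ we have $t_0\le2\delta/T$, and

$$\frac Tr\min\{\lambda_j,\delta/T\}\le\min\{T\lambda_j/r,\ \sqrt{T\delta}\}.$$

In those phases, eigenvalue $j$ contributes at most a constant times

$$\min\Big\{n\lambda_j/r,\ \sqrt{\delta\min\{n,\delta^2/r^2\}}\Big\}.$$

The second entry is at most $\sqrt n$ if $nr^2\ge d^3$. The same holds if $m\ge d^6$, since then $\delta\le1$. Combining these bounds with $R_{m,n}\le2mnr$ proves the claim. ∎

### 7.3 Heavy-tailed population distributions

Section 7.1 uses Gaussianity of the population only through (P1)–(P3). Theorem 4 therefore holds for any population with these properties, $\|C\|\le1$ and $|\mu|\le\sqrt d$. Its constant then depends only on the constants in (P1)–(P3).

For example, let $\theta=\mu+\varsigma C^{1/2}g$ with $C$ admissible, $g$ standard Gaussian, and $\varsigma>0$ independent of $g$. Suppose $\mathbb E\varsigma^2=1$ and $\mathbb E[\varsigma^{24}+\varsigma^{-3/2}]<\infty$. Conditioning on $\varsigma$ and using Lemma 1 verifies all three properties. This covers multivariate Student populations with 25 degrees of freedom, which lie outside the sub-Gaussian extension in [10].

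## 8 Conclusion

The optimal regret is the sum of a shared cost for the mean and a personal cost for each eigenvalue of the population covariance. Agents can attain it up to constants without knowing the eigenvalues. At long horizons, order $d^2$ agents can attain it without knowing anything about the covariance, and this threshold is sharp up to a logarithmic factor.

We have not determined the exact cost of unknown eigenvectors below that threshold. The minimax regret also remains open for anisotropic $C$ with $\operatorname{tr}C>B^2$, for covariances with $\operatorname{tr}C<2\|C\|$, and for action sets other than the ball.

## References

1. S. Basu, B. Kveton, M. Zaheer, C. Szepesvári. No regrets for learning the prior in bandits. NeurIPS, 2021.
2. H. Bastani, D. Simchi-Levi, R. Zhu. Meta dynamic pricing: transfer learning across experiments. *Management Science*, 2022.
3. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
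4. A. Do, T. Nguyen-Tang, R. Arora. Multi-agent learning with heterogeneous linear contextual bandits. NeurIPS, 2023.
5. A. Ghosh, A. Sankararaman, K. Ramchandran. Collaborative learning and personalization in multi-agent stochastic linear bandits. Preprint, 2021.
6. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
7. A. Güçlü, S. Bose. Tangential randomization in linear bandits (TRAiL): guaranteed inference and regret bounds. arXiv:2411.12154.
8. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
9. J. Hong, B. Kveton, M. Zaheer, M. Ghavamzadeh. Hierarchical Bayesian bandits. AISTATS, 2022.
10. B. Huang, R. Zhou, L. F. Yang, S. Diggavi. On the optimal regret of collaborative personalized linear bandits. arXiv:2506.15943.
11. X. Huang, K. Xu, D. Lee, H. Hassani, H. Bastani, E. Dobriban. Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291.
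12. T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
13. J. Lumbreras, M. Tomamichel. Linear bandits with polylogarithmic minimax regret. COLT, 2024.
14. A. Peleg, N. Pearl, R. Meir. Metalearning linear bandits by prior update. AISTATS, 2022.
15. P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
16. J. Yang, W. Hu, J. D. Lee, S. S. Du. Impact of representation learning in linear bandits. ICLR, 2021.
17. J. Yang, Q. Lei, J. D. Lee, S. S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664.
18. R. Zhang, H. Hadiji, R. Combes. Linear bandits on ellipsoids: minimax optimal algorithms. COLT, 2025.
19. Y. Zhu, J. C. Duchi, B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.
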